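# How far is restricted isometry from homogeneous restricted isometry? Subdictionaries and orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechler and Wojtaszczyk introduced the homogeneous restricted isometry property (HRIP) and proved it for random dictionaries. We study how much of it can be recovered from the ordinary property RIP$(k,\delta)$ by keeping a fraction $1/r$ of a finite real dictionary of unit vectors. If the number $N$ of atoms is unrestricted, the worst loss in the constant has exact order $\sqrt{k/r}+k^{1/4}$. For $r\ge k^2$ and $N\ge r^C$, the worst loss over all $\delta$ has exact order $\min\{k^{1/4},\sqrt{\ln N/\ln r}\}$. The obstruction affects Orthogonal Matching Pursuit (OMP) itself. For $0<\delta<1$, $k\ge C\delta^{-4}$ and any $r$, we construct a dictionary with RIP$(k,\delta)$ such that, in every subdictionary of relative size at least $1/r$, $m$ steps of OMP leave a relative error at least $c\delta$ on some $m$-sparse vector, where $m\le C\delta^{-2}\sqrt k$.

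**Keywords:** Orthogonal matching pursuit, restricted isometry property, paving, subdictionaries, hypergraph containers.

**AMS classification:** 41A46 (15A60, 05D40, 41A25)

## 1 Introduction

This paper gives lower bounds, and matching upper bounds, for the extraction of random-like subdictionaries from a dictionary with the restricted isometry property.

A dictionary $\mathbf\Phi$ is here a finite set of unit vectors, called atoms, in a real Hilbert space. OMP starts from $f_0=f$. At step $j$ it selects an atom maximizing $|\langle f_{j-1},\phi\rangle|$, and $f_j$ is the component of $f$ orthogonal to all atoms selected so far. We write $\sigma_m(f)$ for the error of best $m$-term approximation. The letters $c,C$ denote positive absolute constants.

RIP$(k,\delta)$ bounds the distortion on any $k$ atoms by $\delta$. The property HRIP$(k,\delta)$ of Bechler and Wojtaszczyk [5] bounds the distortion on any $l\le k$ atoms by $\delta\sqrt{l/k}$. They showed that subgaussian dictionaries of $N$ vectors in $\mathbb R^n$ have it with $k$ of order $n/\ln N$. By [5, Theorem 3.1], it implies

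$$\|f_m\|^2\le 2\|f\|\Big(\sigma_m(f)+C\delta\sqrt{m/k}\,\ln(2m)\,\|f\|\Big),\qquad 2m\le k. \tag{1.1}$$

Later work showed that RIP of order $Cm$ with a small constant gives $\|f_{Cm}\|\le C\sigma_m(f)$, see [16, 9] and, for the number of steps, [15]. The estimate (1.1) concerns exactly $m$ steps and does not follow from these results.

The examples of wrong selections in [5, Proposition 4.1] and [11] depend on a few special atoms. One might therefore hope that HRIP, or at least (1.1), holds on a large part of every RIP dictionary. For systems whose whole Gram matrix is bounded, this kind of improvement is provided by the theorems of Bourgain and Tzafriri [6] and of Marcus, Spielman and Srivastava [10]; see also [8]. A highly redundant dictionary has no such bound. Results on random subdictionaries, such as [4], treat subsets smaller than the dimension. We know of no earlier treatment of the passage from RIP to HRIP.

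We prove three results.

- **The hope fails in general** (Theorem 3.1). For fixed $\delta$, large $k$ and any $r$, there is an RIP$(k,\delta)$ dictionary such that (1.1) fails in every subdictionary of relative size at least $1/r$. The failure occurs for an $m$-sparse vector with $m$ of order $\sqrt k$. There (1.1) would give $\|f_m\|^2\le Ck^{-1/4}\ln k\,\|f\|^2$, whereas $\|f_m\|\ge c\delta\|f\|$.
- **It holds for dictionaries of polynomial size** (Theorem 3.5). An RIP$(k,\delta)$ dictionary with at most $k^a$ atoms, $a\ge2$, splits into at most $k^2$ parts with HRIP$(k,C\sqrt a\,\delta)$.
- **The loss in the HRIP constant has the exact orders stated in the abstract** (Corollary 3.7). The examples that are sharp in $N$ have small $\delta$. For prescribed $\delta$ we obtain a lower power of $\ln N$ (Theorem 3.4).

## 2 Dictionaries

Let $A$ be the Gram matrix of $\mathbf\Phi$ minus the identity, and let $A_S$ be its principal submatrix on $S$. We identify atoms with their indices.

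**Definition 1.** For $X\subset\mathbf\Phi$ put
$$\delta_l(X)=\max_{S\subset X,\ \#S\le l}\|A_S\|,\qquad h_k(X)=\max_{1\le l\le k}\sqrt{k/l}\;\delta_l(X).$$
The set $X$ has RIP$(k,\delta)$ if $\delta_k(X)\le\delta$, and HRIP$(k,\delta)$ if $h_k(X)\le\delta$. Its coherence is $\delta_2(X)$.

The definitions in [5] use norms instead of their squares, which changes $\delta$ by a factor of at most $3$.

For an integer $r\ge1$, a subset of a finite set is *$r$-large* if it contains at least a fraction $1/r$ of the elements. The simplest obstruction to HRIP is the familiar one from paving theory.

**Proposition 2.1.** *For $k\ge2$, $r\ge1$ and $0<\delta<1$ there is a dictionary with RIP$(k,\delta)$ in which every $r$-large $X$ has $h_k(X)\ge c\delta\sqrt{k/r}$.*

*Proof.* Take a symmetric Hadamard matrix of order $b\in[2r,4r)$, erase its diagonal and multiply it by $\delta/(2\sqrt b)$. The resulting matrix $A$ has norm at most $\delta$, so $I+A$ is a Gram matrix. An $r$-large $X$ contains two atoms, so $\delta_2(X)\ge\delta/(4\sqrt r)$. □

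The obstructions that persist as $r\to\infty$ will be built on the following structure.

**Definition 2.** A *grid* is a finite set $V$ with $D$ partitions, called directions, into sets of size $Q\ge2$, called lines, such that:

- lines of different directions share at most one point;
- for $x\ne y$, at most two points $z\notin\{x,y\}$ are joined to $x$ and to $y$ by two different lines.

A Cartesian power $\Theta^D$ with its axis-parallel lines is a grid. So is a vector space over $\mathbb F_Q$ with the lines parallel to $D\ge4$ vectors, any four of which are linearly independent.

**Proposition 2.2.** *Let $X$ be a subset of a grid and $B\ge1$ an integer. For each line $\ell$ let $G_\ell$ be a positive semidefinite matrix on $X\cap\ell$ with unit diagonal and $\|G_\ell\|\le B$. Put $H_{xy}=G_\ell(x,y)$ if $x\ne y$ lie on $\ell$, and $H_{xy}=0$ otherwise. Then*
$$\|H_S\|\le 2B+4\sqrt k\qquad\text{whenever }\#S\le k.$$

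*Proof.* Write $H_S=\sum_\ell H_\ell$, where $H_\ell$ is supported on $S\cap\ell$. Let $I_\ell$ be the identity on that set and $m_\ell=\#(S\cap\ell)$. For $x\in S$ we have $\sum_{\ell\ni x}(m_\ell-1)\le k$. If $H'$ is the sum over any family of lines, the entries of $H'^2-\sum H_\ell^2$ have modulus at most $2$, so this matrix has norm at most $2k$.

First take the lines with $m_\ell>B$. The spectrum of $H_\ell$ lies in $[-1,B]$, so
$$H_\ell^2\preceq(B-1)H_\ell+BI_\ell\preceq(B-1)H_\ell+(m_\ell-1)I_\ell .$$
Summing gives $\|H'\|^2\le B\|H'\|+3k$.

For the remaining lines replace $G_\ell$ by the all-ones matrix, which cannot decrease the norm of their sum $H'$. Now $H_\ell^2\le BH_\ell+(m_\ell-1)I_\ell$ entrywise, and again $\|H'\|^2\le B\|H'\|+3k$. Each of the two sums therefore has norm at most $B+\sqrt{3k}$. □

## 3 Main results

**Theorem 3.1.** *Let $0<\delta<1$, $k\ge C\delta^{-4}$ and $r\ge1$. There are a dictionary $\mathbf\Phi$ with RIP$(k,\delta)$ and coherence at most $\delta/\sqrt k$, and an integer $m\le C\delta^{-2}\sqrt k$, such that every $r$-large $Y\subset\mathbf\Phi$ has the following properties.*

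*(i) $\delta_{\lceil\sqrt k\rceil}(Y)\ge c\delta$.*

*(ii) There is a sum $f$ of $m$ distinct atoms of $Y$ for which every run of OMP with respect to $Y$ satisfies*
$$\|f_j\|\ge c\delta\|f\|\qquad\text{for all } j\le(1+c\delta^2)m .$$

The proof needs a subset of a grid which is thin on every line, although each of its large subsets contains a prescribed collinear configuration. We obtain it by random sparsification, in the spirit of Balogh and Solymosi [2].

Let $V_p$ denote the random subset containing each point of $V$ independently with probability $p$. Suppose that certain $s$-element subsets of lines, $s\ge2$, are called *patterns*. Suppose also that certain nonempty subsets of lines are called *overloaded*, and that this property passes to supersets within the line.

**Proposition 3.2.** *Let $0<\lambda,\kappa\le1$, $p=\lambda/Q$ and $\rho=240r$. Assume that*

*(a) every subset of a line with at least $Q/\rho$ points contains at least $\kappa Q^s$ patterns;*

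*(b) $D\kappa\big(\lambda/(300sr)^2\big)^s\ge1$;*

*(c) $\mathbb P(V_p\cap\ell\text{ is overloaded}\mid v\in V_p)\le 1/(16D)$ whenever $v\in\ell$.*

*Then there is a nonempty $X\subset V$ such that no $X\cap\ell$ is overloaded and every $r$-large subset of $X$ contains a pattern.*

Call a set *free* if it contains no pattern. The main step is a container lemma in the sense of [1, 13]. The choice of the set $T$ below adapts an idea of Campos and Samotij [7].

**Lemma 3.3.** *Assume (a) and (b), and put $\mu=p\,\#V$ and $\theta=1/(1125r^2)$. To each free $T$ one can assign a set $U(T)\subset V\setminus T$ with $\#U(T)<\#V/(60r)$, so that every free $Y$ satisfies $T\subset Y\subset T\cup U(T)$ for some $T$ with $\#T\le\theta\mu$.*

*Proof.* Put $q=p/(300sr)^2$ and $\varepsilon=1/(40s^2)$. Define
$$Z(T)=\mathbb P(V_q\cup T\text{ is free}),\qquad U(T)=\{v\notin T: Z(T\cup\{v\})\ge(1-\varepsilon)Z(T)\}.$$
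Given a free $Y$, choose $T\subset Y$ minimizing $Z(T)(1-\varepsilon)^{-\#T}$. Then $Y\setminus T\subset U(T)$. Comparison with the empty set gives
$$e^{-2q\#V}\le\mathbb P(V_q=\emptyset)\le Z(T)\le e^{-\varepsilon\#T},$$
so $\#T\le\theta\mu$.

It remains to bound the size of $U=U(T)$ for a free $T$. Let $\widetilde V$ have the law of $V_q$ conditioned on $V_q\cup T$ being free. Given the status of all other points, a point belongs to $\widetilde V$ with probability $q$ or $0$. Revealing the points one at a time, we can thus couple the two sets so that $\widetilde V\subset V_q$. For $v\in U$,
$$\mathbb P(v\in\widetilde V)=qZ(T\cup\{v\})/Z(T)\ge(1-\varepsilon)q .$$
The set $(V_q\setminus\widetilde V)\cap U$ meets every pattern in $V_q\cap U$. Hence the maximal number $\nu$ of disjoint patterns in $V_q\cap U$ satisfies
$$\mathbb E\nu\le\varepsilon q\,\#U. \tag{3.1}$$

Suppose that $\#U\ge\#V/(60r)=4\#V/\rho$. We build a family $\mathcal E$ of patterns in $U$. The *load* of a point is $q^{s-1}$ times the number of members of $\mathcal E$ containing it. A point of $U$ is *available* if its load is below $1/(8s)$. We process the directions in turn, each time adding all patterns of that direction which consist of available points. One direction raises a load by at most $(qQ)^{s-1}\le1/(8s)$, so loads never exceed $1/(4s)$.

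As long as half of $U$ is available, at least $\#V/(\rho Q)$ lines of the next direction have at least $Q/\rho$ available points. If this persisted through all directions, (a) and (b) would make the total load at least
$$D\kappa(qQ)^{s-1}\#V/\rho\ge\#V/(\rho qQ)\ge\#V,$$
which is impossible. So in the end half of $U$ has load at least $1/(8s)$, and $q^s\#\mathcal E\ge q\,\#U/(16s^2)$.

Condition on a member $e$ of $\mathcal E$ lying in $V_q$. Another point of its line lies in $V_q$ with probability at most $qQ\le1/4$. Members on other lines meet $e$ in at most one point. By the bound on the loads, one that meets $e$ lies in $V_q$ with probability at most $1/4$. Counting the members in $V_q$ that meet no other such member, we get $\mathbb E\nu\ge q\,\#U/(32s^2)$. This contradicts (3.1). □

*Proof of Proposition 3.2.* Since $\#V\ge D(Q-1)$, condition (b) gives $\mu\ge(300sr)^2/2$.

If $V_p$ has a free subset of size at least $\mu/(4r)$, then some free $T\subset V_p$ with $\#T\le\theta\mu$ has $\#(V_p\cap U(T))\ge\mu/(8r)$. For fixed $T$, the last event is independent of the event $T\subset V_p$. By the binomial tail bound its probability is at most $(8e/60)^{\mu/(8r)}\le e^{-\mu/(8r)}$. Moreover
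$$\sum_{\#T\le\theta\mu}p^{\#T}\le(e/\theta)^{\theta\mu}\le e^{2\sqrt\theta\,\mu}\le e^{\mu/(16r)} .$$
So such a free subset exists with probability at most $e^{-\mu/(16r)}$.

By (c) and Markov's inequality, with probability at least $3/4$ at most $\mu/4$ points of $V_p$ lie on overloaded lines. Also $\#V_p\ge\mu/2$ with probability at least $1-4/\mu$. Take an outcome with all three good properties and delete the points on overloaded lines. At least $\mu/4$ points remain, and they form $X$. □

*Proof of Theorem 3.1.* Replacing $\delta$ by $10^{-5}\delta$ changes only the constants, so assume $\delta\le10^{-5}$. Put
$$t=\lceil\sqrt k\rceil,\quad w=\frac{\delta}{205t},\quad \alpha=\frac1{\lceil 820/\delta\rceil},\quad m=\frac t{\alpha^2},\quad s=m+t .$$
The assumption on $k$ gives $3m\le k$. The integer $d$ below is chosen large after all these numbers and $r$ are fixed.

*The kernel.* Let $\Omega=\{\pm d^{-1/2}\}^d$ and $\Theta=\Omega\times\{1,\dots,2\rho t\}$. Call the first component $u(\vartheta)$ of $\vartheta\in\Theta$ its *label*. Take the grid $V=\Theta^D$ with $D=\lceil e^{7td}\rceil$, and put
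$$G(x,y)=\prod_{i=1}^D\Big((1-w)\mathbf 1_{x_i=y_i}+w\langle u(x_i),u(y_i)\rangle\Big).$$
This is a tensor product of Gram matrices of unit vectors, so it is such a matrix itself. On a line of direction $i$ we give $x$ the label $u_x=u(x_i)$. For distinct collinear points $G(x,y)=w\langle u_x,u_y\rangle$. For noncollinear points $|G(x,y)|\le w^2$.

A pattern is a disjoint union $W\cup R$ within a line, where $W$ consists of $t$ points with one label $u$, and $R$ consists of $m$ points whose labels $u'$ satisfy $\langle u,u'\rangle\ge\alpha$. A subset of a line is overloaded if $\|\sum u_xu_x^T\|>100t$. We check the hypotheses of Proposition 3.2 with $\lambda=1$.

*Conditions (a) and (b).* Take at least $Q/\rho$ points of a line, and let $P$ be the set of labels carried by at least $t$ of them. Its density $\beta$ in $\Omega$ is at least $1/(2\rho)$.

Let $u$ be uniform in $\Omega$, and obtain $u'$ by changing each sign independently with probability $1/2-\alpha$. This Markov operator has the nonnegative eigenvalues $(2\alpha)^j$ in the Walsh basis, so $\mathbb P(u,u'\in P)\ge\beta^2$. Fix $u\in P$ with $\mathbb P(u'\in P\mid u)\ge1/(2\rho)$.

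For large $d$ we have $\alpha\le\langle u,u'\rangle\le3\alpha$ with probability at least $1-1/(4\rho)$. Each $u'$ in this range has probability at most $2^{-d}e^{2\alpha d\langle u,u'\rangle}\le2^{-d}e^{6\alpha^2d}$. Hence $P$ contains at least $2^de^{-6\alpha^2d}/(4\rho)$ such labels. Choosing $m$ of them gives at least $\big(2^de^{-6\alpha^2d}/(4\rho m)\big)^m$ patterns. So (a) holds with $\kappa=\kappa_0\,2^{-td}e^{-6td}$, where $\kappa_0>0$ does not depend on $d$. Since $6+\ln2<7$, (b) holds for large $d$.

*Condition (c).* For a unit vector $z\in\mathbb R^d$ and $u$ uniform in $\Omega$, comparison with a Gaussian gives $\mathbb E\exp(d\langle u,z\rangle^2/4)\le\sqrt2$. Since $p=1/Q$, independence yields
$$\mathbb E\exp\Big(\frac d4\sum_{x\in V_p\cap\ell,\ x\ne v}\langle u_x,z\rangle^2\Big)\le e^{\sqrt2}<5 .$$
Fix a $1/4$-net of the sphere with at most $9^d$ points. If the line is overloaded, the sum in the exponent is at least $(100t-1)/2$ for some $z$ in the net. The probability in (c) is thus at most $5\cdot9^de^{-d(100t-1)/8}\le5e^{-10td}$, which is below $1/(16D)$ for large $d$.

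*The dictionary.* Let $\mathbf\Phi$ have as Gram matrix the restriction of $G$ to the set $X$ of Proposition 3.2. Its coherence is at most $w$. Proposition 2.2, applied to the Gram matrices of the labels, gives
$$\delta_k(\mathbf\Phi)\le w(200t+4\sqrt k)+kw^2\le205wt=\delta .$$
An $r$-large $Y$ contains a pattern $W\cup R$. Since $\|A_W\|=w(t-1)\ge\delta/410$, (i) holds.

*The run of OMP.* Let $f=\sum_{x\in R}\phi_x$. For $y\in W$ we have $\langle f,\phi_y\rangle\ge w\alpha m\ge4$. Put $i_0=\lceil\delta^2m\rceil\le\min\{m,10^6t\}$. We claim that all of $W$ is selected in the first $i_0$ steps.

Let $T$ be the set selected after $i\le i_0$ steps and $b=(\langle f,\phi_x\rangle)_{x\in T}$. By RIP, $\|b\|\le\sqrt i+\delta\sqrt m\le2\sqrt{i_0}$. The inverse Gram matrix of $T$ has norm at most $2$. Therefore the projection $f-f_i$ satisfies
$$\|f-f_i\|^2\le8i_0, \tag{3.2}$$
and its coefficient vector has $\ell_1$-norm at most $4i_0$. For $y\in W\setminus T$ it follows that $\langle f_i,\phi_y\rangle\ge4-4wi_0\ge3$. If some atom of $W$ were still unselected after $i_0$ steps, each of these steps would lower the squared norm of the residual by at least $9$. This contradicts (3.2) and proves the claim.

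After $j=m+\lfloor t/2\rfloor$ steps, at least $t/2$ atoms of $R$ are consequently unselected. They have coefficient $1$ in $f_j$, which is a combination of at most $3m\le k$ atoms. So $\|f_j\|^2\ge t/4$, while $\|f\|^2\le2m=2t/\alpha^2$. Since the residual norms do not increase, (ii) follows. □

The dictionary just constructed is very large. If only the failure of HRIP is required, much smaller ones exist.

**Theorem 3.4.** *Let $r\ge1$ and $2\le s\le\sqrt k$ be integers. There is a dictionary with RIP$(k,\delta)$ and $N$ atoms in which every $r$-large $Y$ satisfies*
$$\delta_s(Y)\ge c\delta s/\sqrt k,\qquad\text{and hence}\qquad h_k(Y)\ge c\delta\sqrt s,$$
*in each of the following two forms:*

*(i) for some $\delta\in(0,1)$, with $\ln N\le Cs\ln(sr)$;*

*(ii) for any prescribed $\delta\in(0,1)$, with $\ln N\le Cs^2\ln^3(kr)/\ln^2k$.*

*Proof.* Consider any grid with $Q\ge300sr$ and $D\ge Q^{6s}$. Let the patterns be all collinear $s$-element sets, and call a collinear set overloaded if it has more than $4s$ points. Take $\kappa=Q^{-s}$ and $\lambda=Q^3D^{-1/s}\le D^{-1/(2s)}$. Then (a) and (b) hold, and the probability in (c) is at most $\lambda^{4s}\le D^{-2}$.

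Let $X$ be given by Proposition 3.2, and let $H$ be the adjacency matrix of collinearity on $X$. Proposition 2.2 with $B=4s$ gives
$$\|H_S\|\le12\sqrt k\quad\text{for }\#S\le k. \tag{3.3}$$
Every $r$-large subset of $X$ contains an $s$-element set $S$ with $\|H_S\|=s-1$.

(i) Let $Q\in[300sr,600sr)$ be a power of two and $V=\mathbb F_Q^{18s+4}$. Choose greedily $D=Q^{6s}$ vectors, each outside the span of any three earlier ones. This is possible since $D^3Q^3<\#V$. With $w=1/\#X$, the matrix $I+wH$ is a Gram matrix, and its constant $\delta=\delta_k$ is below $1$ and at most $12w\sqrt k$.

(ii) We use a kernel related to the short code of [3]. Let $q\in[\sqrt k,2\sqrt k)$ be a power of two, let $Q=q^b$ be its least power with $Q\ge300sr$, and put $n=6sb+2$.

Choose $3n$ independent uniformly random quadratic forms on $\mathbb F_q^{4n}$, and let $\mathcal U$ be the set of their common projective zeros. The values of a random form at three distinct projective points are independent and uniform, because a product of two linear forms can vanish at any two of them and not at the third. Thus $\mathbb E\#\mathcal U\ge q^{n-1}$, and by Chebyshev's inequality $\#\mathcal U<q^{n-1}/2$ has probability at most $4q^{1-n}$. The expected number of collinear triples in $\mathcal U$ is at most $q^{8n+1-9n}$. So we may fix forms for which $\#\mathcal U\ge q^{n-2}=Q^{6s}$ and no three points of $\mathcal U$ are collinear.

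Let $V$ consist of the symmetric $4n\times4n$ matrices $z$ over $\mathbb F_Q$ with $\sum_{i\le j}c_{ij}z_{ij}=0$ for each chosen form $\sum_{i\le j}c_{ij}u_iu_j$. The directions are the matrices $uu^T$, $u\in\mathcal U$. Any four are linearly independent: as no three of the four points are collinear, a product of two linear forms vanishes at any three and not at the fourth.

For $\xi$ uniform in $\mathbb F_q^{4n}$ put
$$K(x,y)=\mathbb P(x\xi=y\xi).$$
This is an average of matrices of equivalence relations, so it is positive semidefinite with unit diagonal. For $x\ne y$, the solutions $\xi$ form a proper $\mathbb F_q$-subspace. It is a hyperplane exactly when $x-y=au^T$ with $u\in\mathbb F_q^{4n}$ and $a\in\mathbb F_Q^{4n}$. Symmetry then forces $a$ to be a multiple of $u$, and $x-y\in V$ forces $u\in\mathcal U$. Hence $K(x,y)=1/q$ for distinct collinear points, and $K(x,y)\le q^{-2}$ for noncollinear ones.

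By (3.3), $\|(K-I)_S\|\le13$ for $S\subset X$ with $\#S\le k$. So $I+\frac\delta{13}(K-I)$ on $X$ is the required Gram matrix. Finally $\ln\#V\le16n^2\ln Q\le Cs^2\ln^3(kr)/\ln^2k$. □

The next theorem shows how close these examples are to the worst case.

**Theorem 3.5.** *Let $2\le k\le N$ and $1\le r\le N$. Every dictionary $\mathbf\Phi$ with at most $N$ atoms can be partitioned into at most $r$ sets $X$ with*
$$h_k(X)\le C\,\delta_k(\mathbf\Phi)\sqrt\Psi,\qquad \Psi=\frac kr+\min\Big\{\sqrt k,\ \frac{\ln N}{\ln(2+r/k)}\Big\}.$$

*Proof.* Adding orthogonal atoms, assume $\#\mathbf\Phi=N$. We may also assume $\delta=\delta_k(\mathbf\Phi)>0$. Put $M=\sqrt kA/(3\delta)$. Splitting rows and columns into three groups of size at most $k/2$ shows that each submatrix of $M$ with at most $k$ rows and $k$ columns has norm at most $\sqrt k$. Consequently, if $z$ has at most $k$ nonzero coordinates and $u\ge1$, then
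$$\#\{i:|(Mz)_i|>u\|z\|\}<k/u^2. \tag{3.4}$$

Let $g=\lceil C_0\Psi\rceil$, with $C_0$ a large absolute constant. Since $\Psi\ge k/r+1/2$,
$$gr/k\ge\tfrac12C_0(2+r/k). \tag{3.5}$$
A *word* of length $s$ is a sum of $s$ signed standard basis vectors. For each word $z$ fix a set $L(z)$ of $k$ indices at which $|(Mz)_i|$ is largest. We forbid two kinds of sets.

1. A point $v$ together with $t$ points $j$ satisfying $|M_{vj}|>\sqrt{g/t}$, where $1\le t\le g$.
2. Only when $g<\sqrt k$: a subset of $L(z)$ of size $\lceil l/4\rceil$, where $g<l\le k$ and $z$ is a word of length $\lceil l/g\rceil$.

Give a forbidden set $F$ the weight $\omega_F=e^{\#F}r^{1-\#F}$. By (3.4) and symmetry, a given point lies in at most $(t+1)(kt/g)^t/t!\le(t+1)(ek/g)^t$ sets of the first kind with parameter $t$. Their total weight is at most
$$e\sum_{t\ge1}(t+1)\Big(\frac{e^2k}{gr}\Big)^t\le\frac14 .$$

If $g<\sqrt k$, then $g\ge C_0\ln N/\ln(2+r/k)$. With $j=\lceil l/4\rceil$, the sets of the second kind with parameter $l$ have total weight at most
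$$(2N)^{2l/g}\,r\Big(\frac{e^2k}{jr}\Big)^j\le\Big(N^{20/g}\,\frac{4e^2k}{gr}\Big)^j\le\Big(\frac{8e^2}{C_0}\Big)^j,$$
by (3.5). The sum over $l$ is at most $1/4$.

Colour the points independently and uniformly with $r$ colours. A forbidden $F$ is monochromatic with probability
$$\omega_Fe^{-\#F}\le\omega_F\prod_{F'\cap F\ne\emptyset}(1-\omega_{F'}).$$
This is the hypothesis of the general Lovász local lemma. So some colouring has no monochromatic forbidden set. Let $X$ be one of its classes.

Write $M=M'+M''$, where $M'$ keeps the entries of modulus greater than $1$. Within $X$, the $t$-th largest modulus in a row of $M'$ is at most $\sqrt{g/t}$, and it is zero for $t\ge g$. Let $|M'|$ be the matrix of moduli. Bounding row sums, for $S\subset X$ with $\#S=l\le k$ we get
$$\big\||M'|_S\big\|\le2\sqrt{gl},\qquad\|M''_S\|\le l. \tag{3.6}$$
Hence $\|M_S\|\le3\sqrt{gl}$ when $l\le g$. If $g\ge\sqrt k$, the same holds for $l>g$, because $\|M_S\|\le\sqrt k$, and the proof is finished. So assume $g<\sqrt k$.

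**Lemma 3.6.** *If $S\subset X$ and $g<l=\#S\le k$, then some word $z$ of length $s=\lceil l/g\rceil$ satisfies $\|M_{S\cap L(z)}\|\ge\|M_S\|-21\sqrt{gl}$.*

*Proof.* We use Maurey's empirical method [12]. Let $x$ be a unit eigenvector of $M_S$ with eigenvalue $\pm\Lambda$, where $\Lambda=\|M_S\|$. Let $z$ be the sum of $s$ independent vectors, each equal to $\operatorname{sign}(x_j)e_j$ with probability $|x_j|/\|x\|_1$. Put $y=\|x\|_1z/s$. Since $\|x\|_1^2/s\le g$,
$$\mathbb E\|y\|^2\le2g,\qquad\mathbb E|(M''(y-x))_i|\le\sqrt g,\qquad\mathbb E|(M'(y-x))_i|\le2(|M'||x|)_i .$$

By (3.4), $|(My)_i|\le\|y\|$ outside $L(z)$. So for $i\in S\setminus L(z)$,
$$\Lambda|x_i|\le\|y\|+|(M''(y-x))_i|+|(M'(y-x))_i| .$$
Let $x'$ be the restriction of $x$ to $S\setminus L(z)$. Multiply by $|x_i|$, sum, extend the sum on the right to all of $S$, and use (3.6). This gives
$$\Lambda\,\mathbb E\|x'\|^2\le(\sqrt2+1+4)\sqrt{gl}\le7\sqrt{gl}.$$
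Since $|\langle x-x',M(x-x')\rangle|\ge\Lambda-3\Lambda\|x'\|^2$ and $\|x-x'\|\le1$, some realization of $z$ has the required property. □

Choose a nonempty $S\subset X$ with $l=\#S\le k$ maximizing $\gamma=\|M_S\|/\sqrt l$, and suppose $\gamma>42\sqrt g$. Then $l>g$, and the lemma gives $\|M_{S\cap L(z)}\|\ge\gamma\sqrt l/2$. Maximality implies $\#(S\cap L(z))\ge l/4$, so $X$ contains a forbidden set. This contradiction shows that $h_k(X)\le126\,\delta\sqrt g$. □

Let $h_{k,r}(\mathbf\Phi)$ be the minimum of $h_k(Y)$ over all $r$-large $Y\subset\mathbf\Phi$. The sign $\asymp$ denotes equality up to absolute constant factors.

**Corollary 3.7.** *Let $k\ge4$.*

*(i) For every $r\ge1$ and $0<\delta<1$,*
$$\sup\{h_{k,r}(\mathbf\Phi):\delta_k(\mathbf\Phi)\le\delta\}\asymp\delta\big(\sqrt{k/r}+k^{1/4}\big).$$

*(ii) For $r\ge k^2$ and $N\ge r^C$,*
$$\sup\Big\{\frac{h_{k,r}(\mathbf\Phi)}{\delta_k(\mathbf\Phi)}:\#\mathbf\Phi\le N,\ 0<\delta_k(\mathbf\Phi)<1\Big\}\asymp\min\Big\{k^{1/4},\sqrt{\frac{\ln N}{\ln r}}\Big\}.$$

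*Proof.* For the upper bounds take the largest class in Theorem 3.5, noting that $\ln(2+r/k)\ge\frac12\ln r$ when $r\ge k^2$. The lower bound in (i) follows from Proposition 2.1 and Theorem 3.4(ii) with $s=\lfloor\sqrt k\rfloor$. For (ii) use Theorem 3.4(i) with $s=\lfloor\min\{\sqrt k,\ c\ln N/\ln r\}\rfloor$. □

## 4 Comments and Remarks

**The sparsity in Theorem 3.1.** For fixed $\delta$ and $r\ge k$, the order $\sqrt k$ cannot be lowered. Under RIP$(k,\delta)$, the graph of pairs with $|A_{ij}|>\delta/\sqrt{k-1}$ has degree below $k-1$, so it can be coloured with $k$ colours. By Tropp's coherence criterion [14], OMP on a colour class recovers every $m$-sparse vector in $m$ steps when $m\le\sqrt{k-1}/(2\delta)$.

**The dimension.** Up to the values of the constants, the dictionary of Theorem 3.1 can be placed in $\mathbb R^n$ with $n\le C\delta^{-4}k\ln N$. For fixed $\delta$, this is the order of dimension in which random dictionaries have HRIP$(k,\delta)$.

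Indeed, apply the net argument of [5, Theorem 2.3] to the spans of atoms. It gives a linear map into $\mathbb R^n$, $n\le C\varepsilon^{-2}k\ln N$, which changes squared norms on the span of any $l\le k$ atoms by a factor within $1\pm\varepsilon\sqrt{l/k}$. After normalization, $\delta_k$ has moved by $O(\varepsilon)$ and each Gram entry by $O(\varepsilon/\sqrt k)$. For $\varepsilon=c\delta^2$ these errors are small compared with $\delta$ and $\alpha w$ respectively, so the proofs of (i) and (ii) go through.

**Large homogeneous subdictionaries.** If $0<\eta<1$ and $N^\eta\ge k^2$, Theorem 3.5 shows that every RIP$(k,\delta)$ dictionary of $N$ atoms contains at least $N^{1-\eta}$ atoms with HRIP$(k,C\delta/\sqrt\eta)$. On these atoms (1.1) holds with $\delta$ replaced by $C\delta/\sqrt\eta$, with no randomness assumed.

**What remains open.** Two quantitative questions are not settled here.

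1. For fixed $\delta$, $r=k^2$ and $N\ge k^C$, Theorems 3.4(ii) and 3.5 place the worst value of $h_{k,r}/\delta$ between constant multiples of $(\ln N/\ln k)^{1/4}$ and $(\ln N/\ln k)^{1/2}$, both capped at $k^{1/4}$. The proof of Theorem 3.5 does not use positivity of the Gram matrix. In view of Theorem 3.4(i), any improvement must use it.
2. For $r$ close to $k$ we do not know the exact dependence on $N$. In particular, we do not know whether an RIP$(k,\delta)$ dictionary with fixed $\delta$ and at most $k^a$ atoms splits into $O_a(k)$ parts with HRIP$(k,O_a(\delta))$.
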